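# The Price of Prior Knowledge in Non-stationary Kernel Bandits with Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stationary kernel bandits in which the feature mapping must be learned from an arbitrary finite class, such as the mappings computed by a finite-width neural network. We give an algorithm that does not know when or how much the rewards change. It attains the dynamic regret bound of a learner who is told the correct mapping, plus an overhead that does not grow with the non-stationarity. The overhead is optimal in the worst case. We also show that, once features are learned, no algorithm is minimax optimal for all degrees of non-stationarity, even with fixed actions and an oblivious adversary. For polynomially large classes of low-dimensional mappings, we determine the whole trade-off up to logarithms. Not knowing the non-stationarity costs a factor $\widetilde\Theta(\Gamma^{1/8})$, where $\Gamma$ is the exploration complexity of the class.

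## 1 Introduction

In a non-stationary bandit problem, the reward function changes over time subject to a budget $L$ on the number of stationary segments and a budget $V$ on the total variation. A central finding of the area is that the learner often does not need to know these budgets [1, 2, 3]. Hong, Li and Tewari [4] proved this for linear bandits. Given a kernel with information gain $\gamma$ and $N$ actions, their algorithm ADA-OPKB has dynamic regret
$$
\widetilde O\Big(\min\big\{\sqrt{\gamma LT\log N},\ (\gamma V\log N)^{1/3}T^{2/3}+\sqrt{\gamma T\log N}\big\}\Big).\tag{1}
$$

Bound (1) pays for the complexity of the kernel at every change, so much can be gained by learning a simpler kernel from data. The same paper proposes ADA-OPNN, which retrains a neural feature mapping during play. Its analysis covers only networks so wide that the mapping effectively stays fixed, and the benefit of learning the mapping is left open.

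This raises two questions. Can the learner pay for changes at the complexity of the correct mapping? Can it remain optimal without knowing $L$ and $V$? We show that the answers are yes and no. Our contributions are as follows.

- We give an algorithm, ADA-OPFL, for any finite class of feature mappings. It attains (1) for the correct mapping, plus a term independent of $L$ and $V$. It needs no budgets, change points or diversity conditions.
- We show that this term is optimal. For low-dimensional mappings we also find the minimax regret under known budgets, which has an intermediate regime of order $L^{1/4}T^{1/2}$ or $V^{1/5}T^{3/5}$.
- We show that prior knowledge of the budgets is worth a polynomial factor, and we find its exponent. On our hard class of polynomial size, every algorithm is dominated up to logarithms, at all budgets simultaneously, by ADA-OPFL with some value of its single input.

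### 1.1 Related Work

**Non-stationary Kernel Bandits.** Lower bounds for a fixed kernel appear in [5, 6, 7]. Randomly timed tests for unknown changes come from [1, 2, 3]. Marinov and Zimmert [8] prove a price for not knowing the number of switches, using an adaptive adversary. Trade-offs for other unknown parameters, such as smoothness, appear in [9].

**Sequential Representation Learning.** Qin et al. [10] and Duong et al. [11, 12] learn a shared subspace across linear bandit tasks with known boundaries. The latter remove the task diversity assumption, and [12] matches the lower bound when there are many tasks. We borrow from [11] the idea of updating weights over representations at random times. Schur et al. [13] learn a sparse combination of kernels across announced tasks, under signal strength and compatibility conditions. Their excess regret includes a term of order $L^{1/4}T^{1/2}$. Khosravi and Huo [14] study linear bandits with a moving subspace.

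**Estimation and Design.** We use the robust inverse propensity score (IPS) estimator of [15], the log-determinant designs of [4], and the model-averaged design criterion of Läuter [16]. Scoring a model by products of independent observations is known from [17, 18].

## 2 Problem Statement

There is a finite set $\mathcal X$ of $N$ actions and a horizon $T\ge3$. Reward functions $r_t:\mathcal X\to[-1,1]$ and reward distributions are fixed in advance. Playing $x_t$ reveals $y_t\in[-1,1]$ with mean $r_t(x_t)$, drawn independently of the past given $x_t$. The budgets are
$$
1+\sum_{t<T}\mathbb I\{r_{t+1}\ne r_t\}\le L,\qquad \sum_{t<T}\|r_{t+1}-r_t\|_\infty\le V.
$$
Let $\Delta_t(x)=\max_{x'}r_t(x')-r_t(x)$. The dynamic regret is $\mathrm{Reg}_T=\sum_t\Delta_t(x_t)$.

The learner knows a finite class $\Phi$ of feature mappings from $\mathcal X$ to Euclidean spaces. Its parameters $p$, $\gamma$ and $\Gamma$ are defined in Section 2.1.

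**Assumption 1.** There are an unknown $\varphi^\star\in\Phi$ and vectors $\theta_t$ with $\|\theta_t\|_2\le1$ such that $\|r_t-\theta_t^\top\varphi^\star\|_\infty\le\sqrt{p/T}$ for all $t$. Moreover, $V\le T/\Gamma$.

### 2.1 Preliminaries and Notations

**Size and Information Gain.** Let $\mathcal P_A$ denote the distributions on $A\subseteq\mathcal X$. As in [4], define
$$
S_\varphi(Q)=\sum_xQ(x)\varphi(x)\varphi(x)^\top+I/T,\qquad \gamma_{\varphi,T}=\max_{Q\in\mathcal P_{\mathcal X}}\log\det(TS_\varphi(Q)).
$$
Fix $p\ge\max\{1,\log|\Phi|\}$ and $\gamma\ge\max\{1,\max_{\varphi\in\Phi}\gamma_{\varphi,T}\}$. Put $\kappa=\gamma\min\{\gamma,\log(eN)\}$.

**Exploration Complexity.** Fix $\Gamma\ge\gamma$ such that every nonempty $A\subseteq\mathcal X$ has a design $\nu_A\in\mathcal P_A$ with
$$
\max_{x\in A}f(x)^2\le\Gamma\Big(\mathbb E_{\nu_A}f^2+\frac{\|\theta\|_2^2+\|\theta'\|_2^2}{T}\Big)\tag{2}
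$$
for all $f=\theta^\top\varphi+\theta'^\top\varphi'$ with $\varphi,\varphi'\in\Phi$.

Uniform designs show that $\Gamma=\max\{N,\gamma\}$ always works. Suppose one kernel *dominates* $\Phi$, meaning that its unit ball contains those of all the mappings. Then its optimal design [4] gives (2) with twice its information gain. In that case the condition $V\le T/\Gamma$ only excludes budgets for which (1), applied to that kernel, is already linear in $T$.

**Other Notations.** We write $\lesssim$ for inequality up to a universal constant. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $\log T$. We write $[v]_b$ for $v$ clipped to $[-b,b]$, and $\delta_j=2^{-j}$.

## 3 Main Result

Define
$$
\begin{aligned}
R_{\min}&=\sqrt{pT\max\{\kappa,\Gamma\sqrt\gamma\}},\\
\mathsf{Track}&=\min\{\sqrt{\kappa LT},\ (\kappa V)^{1/3}T^{2/3}\},\\
\mathsf{Learn}(R)&=\min\{(\Gamma^2\gamma pLT^2/R)^{1/3},\ (\Gamma^2\gamma pVT^3/R)^{1/4}\},\\
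\mathsf{Opt}&=R_{\min}+\mathsf{Track}+\min\{(\Gamma^2\gamma pL)^{1/4}T^{1/2},\ (\Gamma^2\gamma pV)^{1/5}T^{3/5}\}.
\end{aligned}
$$
The term $\mathsf{Track}$ is within bound (1) for a learner who knows $\varphi^\star$. The input $R$ is the regret that the learner accepts if nothing changes.

**Theorem 3.1.** Under Assumption 1, ADA-OPFL with any input $R\ge R_{\min}$ satisfies
$$
\mathbb E\,\mathrm{Reg}_T=\widetilde O\big(R+\mathsf{Track}+\mathsf{Learn}(R)\big)
$$
without knowing $L$ or $V$. Its expected regret is $\widetilde O(R)$ whenever $\max_{s,t}\|r_s-r_t\|_\infty\le R/T$.

**Corollary 3.2.** The following choices of $R$ give the following bounds.

| Input $R$ | Expected regret in $\widetilde O(\cdot)$ | Required knowledge |
|---|---|---|
| $\Gamma\sqrt{pT}$ | $\mathsf{Track}+\Gamma\sqrt{pT}$ | none |
| $\Gamma^{1/8}R_{\min}$ | $\Gamma^{1/8}\,\mathsf{Opt}$ | none |
| $\mathsf{Opt}$ | $\mathsf{Opt}$ | $L,V$ |

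For a given algorithm, let $\mathrm{Reg}(L,V)$ be its worst expected regret under Assumption 1 with budgets $L$ and $V$.

**Theorem 3.3.** Let $T$ exceed a universal constant, and let $8\log T\le p\le\Gamma/200$. There is a class of two-dimensional mappings with parameters $p$, $\Gamma$ and $\gamma=2\log(1+T)$ on which the following hold for every algorithm, every integer $1\le L\le T$, every $0\le V\le T/\Gamma$ and every $R\ge1$.

- **(a)** $\mathrm{Reg}(L,V)=\widetilde\Omega(\min\{T,\mathsf{Opt}\})$.
- **(b)** If $\mathrm{Reg}(1,0)\le R$, then $\mathrm{Reg}(L,V)=\widetilde\Omega(\min\{T,\mathsf{Learn}(pR)\})$.
- **(c)** If the expected regret is at most $R$ whenever Assumption 1 holds and $\max_{s,t}\|r_s-r_t\|_\infty\le R/T$, then $\mathrm{Reg}(L,V)=\widetilde\Omega(\min\{T,\sqrt\Gamma R,\mathsf{Learn}(R)\})$.

**Corollary 3.4.** Consider this class with $T\ge\Gamma^4$.

1. The minimax regret is $\widetilde\Theta(\min\{T,\mathsf{Opt}\})$.
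2. Any bound $\widetilde O(\mathsf{Track})+W$ with $W$ independent of the budgets has $W=\widetilde\Omega(\Gamma\sqrt{pT})$.
3. Let $p=8\log T$. For every algorithm, one value of $R$ gives ADA-OPFL expected regret $\widetilde O(\mathrm{Reg}(L,V))$ at all budgets. The smallest ratio to the minimax regret that one algorithm can guarantee at all budgets is $\widetilde\Theta(\Gamma^{1/8})$.

**Relation to Previous Work.** With a dominating kernel of information gain about $\Gamma$, ADA-OPKB pays $\sqrt{\Gamma LT\log N}$. Corollary 3.2 replaces this by $\sqrt{\kappa LT}+\Gamma\sqrt{pT}$, so $\Gamma$ no longer multiplies $L$. The same holds for $V$.

For a network with $P$ weights of $b$ bits each, we may let $\Phi$ contain the normalized last hidden layer for every setting of the weights. Then $p=Pb$, and $\gamma=h\log(1+T)$ if that layer has width $h$. The gradient mappings used by ADA-OPNN are also allowed, with their own information gain. No lower bound on the width is needed.

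**Remark 1.** Our bounds hold in expectation. The algorithm enumerates $\Phi$, so it is not efficient for networks, and we do not analyze gradient descent. The lower bounds have logarithmic $\gamma$, so they do not establish the best power of $\gamma$ in $R_{\min}$ and $\mathsf{Learn}$.

## 4 Algorithms and Analyses

Let $c_1,c_2,c_0,c_3$ be sufficiently large universal constants, chosen in that order. Let $J_0$ be the largest integer with $\epsilon_0:=\delta_{J_0}\ge c_0R/T$. If $J_0<1$, Theorem 3.1 is trivial. For $1\le k\le J_0$, set
$$
\eta_k=\frac{\Gamma p}{\epsilon_0\delta_kT},\qquad e_k=\max\{\kappa,\Gamma\gamma\eta_k\},\qquad \Lambda_k=\frac{\delta_k^2T}{e_k},\qquad \omega_k=\frac{E_k}{\delta_k},
$$
where $E_k$ is the least power of two that is at least $c_1e_k\log T$. Informally, regret $\delta_kT$ pays for $\Lambda_k$ disruptions that cost $\omega_k$ each. Since $R\ge R_{\min}$,
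$$
c_0^2\,p\max\{e_k,\Gamma\sqrt\gamma\}\le\epsilon_0^2T,\qquad \eta_k\sqrt\gamma\le c_0^{-2},\qquad \Lambda_k\ge2p(\delta_k/\epsilon_0)^2.\tag{3}
$$

The algorithm runs in epochs. Epoch $J\le J_0$ has target accuracy $\epsilon=\delta_J$ and runs one *thread* for each pair $1\le j\le k\le J$.

### 4.1 OPFL: Optimization-based Feature Learning

Let $K$ be the least odd integer that is at least $16\log T$. An epoch is divided into *frames* of $M=(2K+1)J(J+1)/2$ rounds. Each thread owns $2K+1$ consecutive rounds of each frame. It assigns them to *channels* $0,\dots,2K$ by a fresh uniformly random cyclic shift.

Thread $(j,k)$ has accuracy $\delta=\delta_j$ and sampling rate $\rho=\epsilon/\delta$. It divides the epoch into *slots* of $D=D_{jk}=\omega_k/\delta_j$ frames. It keeps its own distribution $w$ on $\Phi$, initially uniform.

A *probe of size* $n\le D$ is launched at the start of a slot with probability $q=\min\{1,\rho D/n\}$. If launched, it samples $x\sim Q$ with probability $n/D$ in each frame on each of its channels. All coins are independent. Each round of the thread is therefore sampled with probability at most $\rho$.

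**Algorithm 1: one slot of OPFL.** Input: a set $A\subseteq\mathcal X$.

1. Let $P\in\mathcal P_A$ maximize $\sum_\varphi w(\varphi)\log\det S_\varphi(P)$. Set $Q=(P+\nu_A)/2$ and $h_\varphi(x,x')=\varphi(x)^\top S_\varphi(Q)^{-1}\varphi(x')$.

2. On channel 0, run an *estimation probe* of size $n=E_k/\delta^2$, which has $q=\epsilon/\delta_k$. Given its samples $(x_s,y_s)$, let $\hat f(x)$ be a $w$-weighted median over $\varphi$ of
$$\hat f_\varphi(x)=\frac1n\sum_s[y_sh_\varphi(x,x_s)]_b .$$
Here $b=64\gamma/\delta$ if $\log(eN)<\gamma$, and $b=\infty$ otherwise.

3. Concurrently, on channels $1,\dots,2K$, run a *learning probe* of size $n=\min\{D,c_2\Gamma\sqrt\gamma/\delta^2\}$. For $l\le K$, set
$$Z_l(\varphi)=\frac1n\sum_{(x,y)\text{ on channel }2l-1}\ \sum_{(x',y')\text{ on channel }2l}yy'h_\varphi(x,x').$$
With $z=n\delta^2/(64\Gamma)$ and $\widetilde Z=\operatorname{median}_l\,(Z_l(\varphi)-Z_l(\varphi'))$, define
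$$\chi(\varphi,\varphi')=\begin{cases}[\eta_k(Z_1(\varphi)-Z_1(\varphi'))]_1&\text{if }n=D,\\ \operatorname{sign}(\widetilde Z)\,\mathbb I\{|\widetilde Z|>z/8\}&\text{if }n<D.\end{cases}$$

4. Update $w(\varphi)\leftarrow w(\varphi)\big(1+\frac12\sum_{\varphi'}w(\varphi')\chi(\varphi,\varphi')\big)$.

A probe is used only if it was launched and its slot is *completed*, that is, neither aborted by Algorithm 2 nor cut off by the horizon. Since $\chi$ is antisymmetric, $w$ remains a distribution.

### 4.2 Analysis of OPFL

The following lemmas are proved in Appendix A. The first says that one design serves most candidate mappings at the variance of a single mapping.

**Lemma 4.1.** For all $x\in A$, we have $\sum_\varphi w(\varphi)h_\varphi(x,x)\le2\gamma$.

Let $r$ be the average of $r_t$ over the thread's rounds in a slot, and define
$$
\ell(\varphi)=\min_\theta\big\{\mathbb E_Q(r-\theta^\top\varphi)^2+\|\theta\|_2^2/T\big\}.
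$$
Call $\varphi$ a *poor fit* if $\ell(\varphi)>\delta^2/(64\Gamma)$. Call a completed slot *misled* if poor fits have weight more than $1/8$ at its start. Call an estimate *correct* if $\max_A|\hat f-r|\le\delta$.

**Lemma 4.2.** In a completed slot that is not misled, a launched estimation probe gives a correct estimate with probability at least $1-T^{-2}$.

**Lemma 4.3.** In each epoch, thread $(j,k)$ has $O(\Lambda_k)$ misled slots in expectation.

**Remark 2.** The sign of $\theta_t$ may flip between slots, so averaging rewards across slots can erase all evidence about $\varphi^\star$. The scores $Z_l$ are quadratic. They accumulate this evidence even when each slot is too short to reveal it.

### 4.3 ADA-OPFL: Adapting OPFL to Unknown Non-stationarity

Thread $(j,J)$ is the *tracker* of level $j$. It maintains a reward estimate $f_j$. These estimates define nested sets, with $A_j=\mathcal X$ for $j\le0$ and
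$$
A_j=\Big\{x\in A_{j-1}: f_j(x)\ge\max_{A_{j-1}}f_j-40\delta_j\Big\}.
$$
Threads with $k<J$ are *auditors*. They look for errors at shorter time scales. All slot lengths are powers of two and $D_{jk}\le D_{jJ}$, so $f_j$ is constant during each slot of thread $(j,k)$.

**Algorithm 2: ADA-OPFL.** Input: $R$. For $J=J_0,J_0-1,\dots,1$, run the following epoch with fresh threads and all $f_j=0$, stopping at time $T$.

1. Each slot of thread $(j,k)$ runs Algorithm 1 with $A$ equal to the set $A_{j-2}$ at the start of the slot. Abort the slot before any frame in which $A\not\subseteq A_{j-3}$. The thread then idles until its next slot.
2. In a round that is not sampled, play any action in $A_J$ and discard the observation.
3. When tracker $j$ produces an estimate, set $f_j\leftarrow\hat f$.
4. When auditor $(j,k)$ produces an estimate, compare it with the $f_j$ in force during the slot. Raise a *flag* if $|\hat f(x)-f_j(x)|>4\delta_j$ for some $x$ that belonged to $A_{j-1}$ at some time in the slot.
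5. End the epoch when some auditor $(j,k)$ has raised more than $c_3J^3(\epsilon/\delta_k)\Lambda_k$ flags.

Epoch 1 has no auditors, so it lasts until time $T$.

### 4.4 Analysis of ADA-OPFL

The lemmas below are proved in Appendix B. Partition $[T]$ into as few intervals as possible such that $\|r_s-r_t\|_\infty\le\delta_k$ within each. Call these the *$k$-pieces*. A greedy partition shows that there are at most $\min\{L,1+V/\delta_k\}$ of them. Call $k$ *adequate* if there are at most $\Lambda_k$ of them. If $k$ is adequate, so is every smaller index.

**Step 1: Regret of a Round.** Level $j$ is *valid* at time $t$ if $\max_{A_{j-1}}|f_j-r_t|\le6\delta_j$. Let $i(t)$ be the first invalid level, or $J+1$ if there is none.

**Lemma 4.4.** If all levels up to $j$ are valid at times $t$ and $t'$, and $\|r_t-r_{t'}\|_\infty\le\delta_j$, then $A_j(t)\subseteq A_{j-1}(t')$. The expected regret of an epoch is $O(\epsilon T+\mathbb E\sum_t\delta_{i(t)})$, where the sum is over its rounds.

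**Step 2: Adequate Epochs.** Here the trackers have low regret, and the auditors rarely interfere.

**Lemma 4.5.** If $J$ is adequate, epoch $J$ has expected regret $\widetilde O(\delta_JT)$. Line 5 ends it with probability at most $1/4$.

**Step 3: Other Epochs.** Here the auditors end the epoch before much regret accumulates.

**Lemma 4.6.** If $k<J$ is adequate, epoch $J$ has expected regret $\widetilde O(\delta_kT)$.

**Step 4: Total Regret.** We now prove Theorem 3.1. If $k$ is not adequate, then $\Lambda_k\le\min\{L,2V/\delta_k\}$, because $\Lambda_k\ge2$. Substituting the two possible values of $e_k$ gives
$$
\delta_kT\lesssim\mathsf{Track}+\mathsf{Learn}(R).
$$
Thus the bound is trivial if no index is adequate. Otherwise the largest adequate $k\le J_0$ satisfies $\delta_kT\lesssim R+\mathsf{Track}+\mathsf{Learn}(R)$.

By Lemma 4.6, the $O(\log T)$ epochs with $J>k$ cost $\widetilde O(\delta_kT)$ in total. By Lemma 4.5, an epoch $J\le k$ is reached with probability at most $4^{-(k-J)}$ and then costs $\widetilde O(2^{k-J}\delta_kT)$. Summing proves the first claim. Under the hypothesis of the second claim there is only one $J_0$-piece, so $k=J_0$. ∎

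## 5 Why Prior Knowledge Matters

The class in Theorem 3.3 has a safe action $0$ and actions $1,\dots,m$, where $m=\lfloor e^p\rfloor$. Put $\mu=\sqrt{24/\Gamma}\le1/4$. For $i\le m$, let
$$
\varphi_i(x)=\big(\mathbb I\{x=0\},u_i(x)\big),\qquad u_i(0)=0,\quad u_i(i)=b_i,\quad u_i(x)=\mu\sigma_{ix}\text{ otherwise}.
$$
The signs $\sigma_{ix}\in\{\pm1\}$ and labels $b_i\in\{0,1\}$ are chosen in Appendix C. For a gap parameter $\epsilon\le1/2$, the reward function in each segment is
$$
r(x)=\epsilon\big(\tfrac12\mathbb I\{x=0\}+s\,u_i(x)\big),\tag{4}
$$
with a fresh fair sign $s$.

If $b_i=1$, action $i$ beats the safe action half of the time. To find it, the learner must study the weak fluctuations of the other actions. Doing so is costly when the environment is stationary, and a learner who spends little cannot tell the two cases apart.

**Remark 3.** The same obstruction occurs in linear bandits. For $d$ above a large multiple of $\log T$, take $m=T^8$ unit vectors $v_i\in\mathbb R^d$ whose pairwise inner products have magnitude $O(\sqrt{\log T/d})$. Let $u_i(x)=\langle v_i,v_x\rangle$, with all $b_i=1$. The regret arguments for parts (a) and (b) use only the magnitude of $u_i(x)$ for $x\ne i$, so they apply with $d/\log T$ in place of $\Gamma$.

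## 6 Conclusion

Learning the feature mapping lets a bandit algorithm pay for non-stationarity at the complexity of the correct features. It also makes knowledge of the non-stationarity polynomially valuable. It remains open to find efficient algorithms for structured classes, and to determine the exact trade-off when both $\gamma$ and $p$ are large.

## A Analysis of OPFL

Throughout Appendices A and B, we condition on the history before an epoch. Unless stated otherwise, we let the epoch run to time $T$, ignoring line 5. The real epoch is a prefix of this run.

Each thread uses only its own coins and observations. Hence a tracker depends only on its own randomness and on trackers of lower levels, and no tracker depends on an auditor. When studying a tracker, we condition on the entire run of the lower trackers. When studying an auditor, we condition on the entire run of all trackers. The sets $A$ and the list of completed slots are then deterministic.

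Within a slot, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$. Define $(H_\varphi f)(x)=\langle h_\varphi(x,\cdot),f\rangle$. The function $H_\varphi r$ is the ridge fit that attains $\ell(\varphi)$. Therefore
$$
\ell(\varphi)=\langle r,(I-H_\varphi)r\rangle\ge\|r-H_\varphi r\|^2,\qquad \ell(\varphi^\star)\le2p/T.
$$
The last inequality holds because the approximation in Assumption 1 is preserved by averaging. We also have
$$
0\preceq H_\varphi\preceq I,\qquad \operatorname{tr}H_\varphi=\mathbb E_Qh_\varphi(x,x)\le\gamma,\qquad \|h_\varphi(x,\cdot)\|^2\le h_\varphi(x,x).\tag{5}
$$
The trace bound holds for every design. It follows by applying $v/(1+v)\le\log(1+v)$ to the eigenvalues of $TS_\varphi(Q)-I$.

### A.1 Proof of Lemma 4.1

The gradient of the objective at $P$ is $g(x)=\sum_\varphi w(\varphi)\varphi(x)^\top S_\varphi(P)^{-1}\varphi(x)$. Optimality and the trace bound give $g(x)\le\mathbb E_Pg\le\gamma$ on $A$. The claim follows from $S_\varphi(Q)\succeq S_\varphi(P)/2$. ∎

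### A.2 Proof of Lemma 4.2

**Bias.** Choose $g=\theta^\top\varphi^\star$ with $\|\theta\|_2\le1$ and $\|r-g\|_\infty\le\sqrt{p/T}$. Since $Q\ge\nu_A/2$, inequality (2) gives
$$
\max_A(g-H_\varphi r)^2\le2\Gamma\big(2\ell(\varphi)+3p/T\big).
$$
If $\varphi$ is not a poor fit, then by (3),
$$
\max_A|r-H_\varphi r|\le\delta/4+4\sqrt{\Gamma p/T}\le\delta/2.
$$

**Noise.** Call $\varphi$ *regular at $x$* if $h_\varphi(x,x)\le16\gamma$. By Lemma 4.1, the irregular mappings have weight at most $1/8$ at each $x\in A$. We claim that, with probability at least $1-T^{-2}$, at every $x\in A$ the regular mappings with $|\hat f_\varphi(x)-H_\varphi r(x)|>\delta/2$ have weight at most $1/8$.

We use Bernstein's inequality in Hilbert space [19]. For independent centered vectors of norm at most $a$ whose second moments sum to at most $v$, the norm of their sum exceeds $t$ with probability at most $2\exp(-t^2/(2v+2at/3))$. Different frames are independent, and the random shifts make the unclipped estimator unbiased for $H_\varphi r(x)$.

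Suppose first that $\log(eN)<\gamma$, and let $\varphi$ be regular at $x$. By (5), clipping changes the mean by at most $16\gamma/b=\delta/4$, and the variance is at most $16\gamma/n$. A deviation of more than $\delta/4$ from the mean thus has probability at most $2\exp(-\Omega(n\delta^2/\gamma))\le1/(8NT^2)$. Markov's inequality for the weight of the deviating mappings and a union bound over $x$ prove the claim.

Suppose instead that $\gamma\le\log(eN)$. Let $\xi_\varphi$ be the centered version of $n^{-1}\sum_sy_sS_\varphi(Q)^{-1/2}\varphi(x_s)$. Apply Bernstein's inequality to the stacked vector $(\sqrt{w(\varphi)}\,\xi_\varphi)_\varphi$. By Lemma 4.1 we may take $a=2\sqrt{2\gamma}/n$ and $v=2\gamma/n$. With probability at least $1-T^{-2}$,
$$
\sum_\varphi w(\varphi)\|\xi_\varphi\|_2^2\lesssim\gamma\log T/n.
$$
Outside a set of weight $1/8$, a regular mapping then has error at most $\sqrt{16\gamma}\,\|\xi_\varphi\|_2\lesssim\gamma\sqrt{\log T/n}$. This is at most $\delta/2$ for large $c_1$, which proves the claim.

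**Median.** At each $x\in A$, mappings of total weight at least $5/8$ now satisfy $|\hat f_\varphi(x)-r(x)|\le\delta$. So does the weighted median. ∎

### A.3 Proof of Lemma 4.3

Write $\eta=\eta_k$ and $\omega=\omega_k$. Let $n$ and $q$ be the size and launch probability of the learning probe.

**Moments of a score.** Fix a completed slot in which the probe is launched. Condition on the past and on the shifts in this slot, so that the channels are independent. Let $r+d_c$ be the average reward function over the rounds of channel $c$, and set
$$
\beta=n\Big(2p/T+\sum_{c=1}^{2K}\|d_c\|^2\Big).
$$
Fix $\varphi$ and $l$. Put $u=n\ell(\varphi)$, $U=H_{\varphi^\star}-H_\varphi$ and $Z=Z_l(\varphi^\star)-Z_l(\varphi)$. Note that $\varphi$ is a poor fit exactly when $u>z$. The facts at the start of this appendix give
$$
\|U\|_{\rm op}\le1,\quad \operatorname{tr}U^2\le2\gamma,\quad n\langle r,Ur\rangle\ge u-\beta,\quad \sqrt n\,\|Ur\|\le\sqrt u+\sqrt\beta.
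$$

Let $a,a'\in L^2(Q)$ represent the functionals $f\mapsto\sum yf(x)$ on channels $2l-1$ and $2l$, and write $d=d_{2l-1}$, $d'=d_{2l}$. Then $a=n(r+d)+\xi$ and $a'=n(r+d')+\xi'$, where $\xi,\xi'$ are independent and centered with covariance at most $nI$. Hence
$$
Z=\frac{\langle a,Ua'\rangle}{n}=n\langle r+d,U(r+d')\rangle+\langle\xi,U(r+d')\rangle+\langle\xi',U(r+d)\rangle+\frac{\langle\xi,U\xi'\rangle}n.
$$
The first term is at least $u-\beta-\sqrt{2\beta}(\sqrt u+\sqrt\beta)-\beta/2$. The other three terms are centered and uncorrelated, with variances at most $3u+3\beta$, $3u+3\beta$ and $2\gamma$. Thus
$$
\mathbb EZ\ge u/2-4\beta,\qquad \operatorname{Var}Z\le6u+6\beta+2\gamma.\tag{6}
$$

**Gain of the correct mapping.** Let $F(\varphi)=\chi(\varphi^\star,\varphi)-\chi(\varphi^\star,\varphi)^2/2$, which lies in $[-3/2,1/2]$. We have $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. By this and Jensen's inequality, the update increases $\log w(\varphi^\star)$ by at least $\frac12\sum_\varphi w(\varphi)F(\varphi)$.

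*Case $n=D$.* Put $v=\eta u$ and $\alpha=\eta\beta+\eta^2\gamma$. By (3) and the choice of $c_0$, we have $\eta\le10^{-3}$ and $\eta z\le1$. We claim that
$$
\mathbb EF(\varphi)\ge\tfrac1{10}\min\{1,v\}-2000\alpha\ge\tfrac{\eta z}{10}\,\mathbb I\{u>z\}-2000\alpha.\tag{7}
$$
This is trivial if $\alpha>10^{-3}$, so assume otherwise. By (6), $X=\eta Z$ has mean at least $v/2-4\alpha$ and variance at most $6\eta v+6\alpha$.

We have $F(\varphi)\ge\psi(X)$, where $\psi(x)=\frac12-\frac12(1-x)_+^2$ is nondecreasing with a 1-Lipschitz derivative. If $v\le4$, then
$$
\mathbb EF(\varphi)\ge\psi(v/2-4\alpha)-3\eta v-3\alpha\ge v/10-8\alpha.
$$
If $v>4$, then $\mathbb EX-1\ge v/5$. Chebyshev's inequality gives $\Pr(X<1)\le0.05$, so $\mathbb EF(\varphi)\ge0.4$. This proves (7).

*Case $n<D$.* Now $z=c_2\sqrt\gamma/64$. If $\beta\le z/64$, then (6) and Chebyshev's inequality give
$$
\Pr(Z<u/4-z/8)\le256\,(6/z+2\gamma/z^2)\le1/4
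$$
for large $c_2$. By Hoeffding's inequality, the median of the $K$ independent score differences is at least $u/4-z/8$ with probability at least $1-T^{-2}$. On that event $\chi(\varphi^\star,\varphi)\in\{0,1\}$, and it equals 1 if $u>z$. For every value of $\beta$, therefore,
$$
\mathbb EF(\varphi)\ge\tfrac12\mathbb I\{u>z\}-2T^{-2}-128\beta/z.\tag{8}
$$

**Effect of drift within frames.** Let $v_s$ be the largest value of $\|r_t-r_{t'}\|_\infty$ within frame $s$. Then $\sum_sv_s^2\le2V$. Each $d_c(x)$ is an average of $D$ independent centered terms, bounded by the corresponding $v_s$. The design $Q$ is fixed before the shifts are drawn. There are at most $T/D$ completed slots, so
$$
\frac1z\,\mathbb E\sum_{\rm slots}\beta\le\frac{64\Gamma}{\delta^2}\Big(\frac{2p}D+\frac{4KV}{D^2}\Big)\lesssim\frac{\Gamma p}{\omega\delta}+\frac{KT}{\omega^2}\lesssim\Lambda_k.\tag{9}
$$
Here we used $\Gamma V\le T$, (3) and $K\lesssim E_k$.

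**Summation.** The total increase of $\log w(\varphi^\star)$ is at most $p$. Each launch coin is independent of $w$, $Q$ and the shifts. Let $Y$ be the number of misled slots.

If $n=D$, then $qz=\epsilon\omega/(64\Gamma)$ and $Dz=\omega^2/(64\Gamma)$. Summing (7) and using (9),
$$
\mathbb EY\lesssim\frac p{q\eta z}+\frac{\eta\gamma T}{Dz}+\Lambda_k\lesssim\frac{\delta_kT}\omega+\frac{e_kT}{\omega^2}+\Lambda_k\lesssim\Lambda_k.
$$
If $n<D$, then (8), (9) and (3) give
$$
\mathbb EY\lesssim\frac pq+\Lambda_k\le p+\frac{c_2p\Gamma\sqrt\gamma}{\epsilon\omega}+\Lambda_k\lesssim\Lambda_k.\qquad∎
$$

## B Analysis of ADA-OPFL

### B.1 Proof of Lemma 4.4

If all levels up to $j$ are valid at time $t$, then
$$
\{x:\Delta_t(x)\le28\delta_j\}\subseteq A_j(t)\subseteq\{x:\Delta_t(x)\le52\delta_j\}.\tag{10}
$$
This is trivial for $j\le0$. Inductively, $A_{j-1}$ contains a best action, so on $A_{j-1}$ the gaps computed from $f_j$ are within $12\delta_j$ of the true gaps. This proves (10). The first claim follows because $52\delta_j+2\delta_j\le28\delta_{j-1}$.

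By nesting and (10), every $x\in A_l(t)$ has $\Delta_t(x)\le52\delta_l+104\delta_{i(t)}$. An unsampled round uses $l=J$. A sampled round of a level-$j$ thread uses $l=j-3$, and each round of that thread is sampled with probability at most $\epsilon/\delta_j$. Summing proves the second claim. ∎

We record a consequence for a slot of thread $(j,k)$.

**(★)** Suppose an interval contains the slot, lies in one $k$-piece, and has all levels below $j$ valid throughout. Then the slot is completed, and its set $A$ contains $A_{j-1}(t)$ for every $t$ in the interval. Consequently, a correct estimate satisfies $|\hat f-r_t|\le2\delta_j$ on $A_{j-1}(t)$ for every such $t$.

### B.2 Proof of Lemma 4.5

*Mark* the first frame of the epoch, each frame in which a $J$-piece starts, and the last frame of each tracker slot that produces an incorrect estimate. Let $Y$ be the number of marks. Adequacy and Lemmas 4.2 and 4.3 give $\mathbb EY\lesssim J\Lambda_J$.

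Call frame $s$ *$j$-quiet* if no frame in $[s-4D_{jJ},s]$ is marked. We claim that throughout such a frame, $|f_l-r_t|\le2\delta_l$ on $A_{l-1}$ for all $l\le j$.

We use induction on $j$. Since $D_{jJ}=2D_{j-1,J}$, every frame in $[s-2D_{jJ},s]$ is $(j-1)$-quiet. These frames lie in one $J$-piece and contain the latest slot of tracker $j$ that ends before $s$. Trackers always launch their estimation probes. By (★) that slot is completed, and its estimate is correct because its last frame is unmarked. The claim now follows from (★).

Each mark prevents at most $5D_{jJ}$ frames from being $j$-quiet. Therefore
$$
\mathbb E\sum_t\delta_{i(t)}\le\epsilon T+5MJ\omega_J\,\mathbb EY=\widetilde O(\epsilon T).
$$
Lemma 4.4 gives the regret bound.

Now fix an auditor $(j,k)$ and put $q=\epsilon/\delta_k$. By the claim and (★), a correct estimate raises no flag in a slot whose frames are all $j$-quiet. At most $6(\omega_J/\omega_k)Y$ slots contain some other frame. We have $\omega_J\Lambda_J\lesssim\omega_k\Lambda_k$, and $q\Lambda_k\ge1$ by (3). By Lemmas 4.2 and 4.3, the expected number of flags is at most
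$$
q\big(6(\omega_J/\omega_k)\,\mathbb EY+O(\Lambda_k)\big)+1\lesssim Jq\Lambda_k.
$$
For large $c_3$, Markov's inequality and a union bound over at most $J^2$ auditors finish the proof. ∎

### B.3 Proof of Lemma 4.6

Let $\tau$ be the last round of the real epoch. For $j\le k$, call a full-length slot of auditor $(j,k)$ a *root* if the minimum of $i(t)$ over all rounds in its frames equals $j$. Let $Y$ count the roots that end by time $\tau$.

Rounds with $i(t)>k$ contribute at most $\delta_kT$ to $\sum_t\delta_{i(t)}$. Charge a round with $i(t)=j\le k$ to the slot of auditor $(j,k)$ that contains it. Each slot is charged at most $MD_{jk}\delta_j=M\omega_k$.

Slots of different levels are nested, so every charged full-length slot contains a root. Each root lies in at most one slot per level. At most one slot per level is unfinished at time $\tau$. Hence
$$
\sum_{t\le\tau}\delta_{i(t)}\le\delta_kT+MJ\omega_k(Y+1).\tag{11}
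$$

Fix $j$. At most $\Lambda_k$ of its roots meet more than one $k$-piece, and $O(\Lambda_k)$ are misled in expectation. Call the remaining roots *detectable*.

A detectable root contains a time $t$ and an action $x\in A_{j-1}(t)$ with $|f_j(x)-r_t(x)|>6\delta_j$. By (★), a correct estimate raises a flag. Given the trackers and the past, this happens with probability at least $q/2$, where $q=\epsilon/\delta_k$.

Given the trackers, the auditors' past determines whether the next slot is detectable and whether it starts by time $\tau$. The slots that start by time $\tau$ raise at most $c_3J^3q\Lambda_k+2$ flags. So the expected number of detectable roots among them is at most $2c_3J^3\Lambda_k+4/q=\widetilde O(\Lambda_k)$.

Thus $\mathbb EY=\widetilde O(\Lambda_k)$. Since $\omega_k\Lambda_k=\widetilde O(\delta_kT)$, the lemma follows from (11) and Lemma 4.4. ∎

### B.4 Proof of Corollary 3.2

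If $R=\Gamma\sqrt{pT}$, then $R\ge R_{\min}$ and
$$
\mathsf{Learn}(R)=\min\{(R\gamma LT)^{1/3},(R\gamma VT^2)^{1/4}\}\le\max\{R,\mathsf{Track}\}.
$$
If $R=\mathsf{Opt}$, then $\mathsf{Learn}(R)\le R$ by definition.

Finally let $R=\Gamma^{1/8}R_{\min}$. Put $a=\mathsf{Opt}/T$ and $B=\min\{L,V/a\}$. Then $\gamma B\le a^2T$ and $\Gamma^2\gamma pB\le a^4T^2$. The geometric mean of these inequalities gives
$$
\Gamma^2\gamma pB\le\Gamma\sqrt{pT}\,a^3T\le R\,(\Gamma^{1/8}a)^3T.
$$
Whichever term attains $B$, this implies $\mathsf{Learn}(R)\le\Gamma^{1/8}\,\mathsf{Opt}$. ∎

## C Lower Bounds

We use the class of Section 5. Its mappings are two-dimensional with norm at most one, so $\gamma_{\varphi,T}\le2\log(1+T)$.

### C.1 Choice of signs

Let $n_0=\lceil32p\rceil$. For a set $Y$ of $n_0$ nonzero actions, join distinct $i,i'\in[m]$ by an edge if $|\sum_{x\in Y}\sigma_{ix}\sigma_{i'x}|>n_0/2$.

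For independent fair signs, each edge has probability at most $2e^{-n_0/8}$, and the edges of any fixed forest are independent. Since $m^{3n_0}(2e^{-n_0/8})^{n_0}<1$, we can fix signs for which none of these graphs contains a forest with $n_0$ edges. Each graph then has fewer than $2n_0$ non-isolated vertices.

We verify (2) for arbitrary labels. Let $A'=A\setminus\{0\}$. On $A'$, the functions in (2) have the form $f=au_i+a'u_{i'}$, where we take $a'=0$ if $i=i'$. If $|A'|\le n_0$, the uniform design gives $\max_{A'}f^2\le n_0\mathbb Ef^2$.

Otherwise choose $Y\subseteq A'$ of size $n_0$. If $i$ and $i'$ are not joined, dropping the terms $x\in\{i,i'\}$ gives
$$
\sum_{x\in Y}f(x)^2\ge\mu^2(a^2+a'^2)(n_0/2-4).
$$
Since $\max f^2\le2(a^2+a'^2)$, the uniform design on $Y$ gives $\max_{A'}f^2\le8\mu^{-2}\mathbb Ef^2$.

If $i$ and $i'$ are joined, then $f$ lies in the span of the functions indexed by non-isolated vertices. The Kiefer–Wolfowitz theorem [20] states that every $d$-dimensional function space on a finite set has a design with $\max f^2\le d\,\mathbb Ef^2$. Here $d\le2n_0$.

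Let $\nu_A$ be the equal mixture of the designs used and, if $0\in A$, the point mass at 0. Then (2) holds, because $3\max\{8\mu^{-2},2n_0\}\le\Gamma$.

### C.2 Information in a history

Fix $0<\epsilon\le1/2$ and put $B=\min\{L,1+\lfloor V/(2\epsilon)\rfloor\}$. Split $[T]$ into $B$ nearly equal segments, each of length at most $\tau=2T/B$. Use $\pm1$ rewards with means (4). Every realization of the signs satisfies Assumption 1 and the budgets.

Let $P_i$ be the law of the history, averaged over the signs, when $u_i(i)$ is replaced by 0. Let $P_0$ be the law when $s=0$ in every segment, which is a stationary environment. Call a pull *risky* if it is not action 0.

**Lemma C.1.** If the algorithm makes at most $n$ risky pulls, then
$$
\mathrm{KL}(P_i\|P_0)\le n\epsilon^2\mu^2\min\{1,2\tau\epsilon^2\mu^2\}.
$$

*Proof.* The divergence of a $\pm1$ variable with mean $v$ from a fair sign lies in $[v^2/2,v^2]$. Let $\hat s_t$ be the posterior mean of the current sign under $P_i$ before round $t$. By the chain rule,
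$$
\mathrm{KL}(P_i\|P_0)\le\epsilon^2\mu^2\sum_t\mathbb E\big[\mathbb I\{x_t\neq0\}\hat s_t^2\big].
$$
Using $\hat s_t^2\le1$ gives the first bound.

Next, $\mathbb E\hat s_t^2$ is at most twice the mutual information between the current sign and the history. This information is at most $\epsilon^2\mu^2$ times the expected number of risky pulls in the segment. Summing over $t$ gives $\sum_t\mathbb E\hat s_t^2\le2\tau\epsilon^2\mu^2n$, which is the second bound. ∎

### C.3 Choice of labels

The likelihood ratio $\lambda_i=dP_i/dP_0$, viewed as a function of the history, depends on neither the algorithm nor the labels. Put $\bar\lambda_i=\lambda_i\,\mathbb I\{\lambda_i\le m^{1/4}\}$.

In the spirit of soft covering [21], we choose labels with at least $m/3$ ones such that
$$
\Big|\frac1m\sum_i(2b_i-1)\bar\lambda_i\Big|\le\frac1{100}\tag{12}
$$
for all histories, all $B\le T$ and all $\epsilon\in\{2^{-1},\dots,2^{-T}\}$.

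Such labels exist. For independent fair labels, each instance of (12) fails with probability at most $2\exp(-\sqrt m/20000)$ by Hoeffding's inequality. There are at most $T^2(2m+2)^T$ instances, and $m\ge T^8$.

### C.4 Proof of Theorem 3.3

**Lemma C.2.** There is a universal $c>0$ such that $\mathrm{Reg}(L,V)\ge\epsilon T/8$ in each of the following cases.

1. $\epsilon^2T\le cB$.
2. $\epsilon^2T\le c\,\Gamma\max\{p,\sqrt{pB}\}$.
3. The hypothesis of (b) holds, and $R\epsilon^3T\le c\,\Gamma^2B$.
4. The hypothesis of (c) holds, $\epsilon\in\{2^{-1},\dots,2^{-T}\}$, $2\epsilon\mu\le R/T$, and $R\epsilon^3T\le c\,\Gamma^2pB$.

*Proof.* In case 1, fix $i$ with $b_i=1$ and use the unmodified environment. Action $i$ has gap at least $\epsilon/2$ when $s=-1$. Every other action has gap at least $\epsilon/2$ when $s=1$. As in Lemma C.1, $\mathbb E\hat s_t^2\le2\tau\epsilon^2\le1/4$. So each round costs at least $\frac\epsilon4\mathbb E(1-|\hat s_t|)\ge\epsilon/8$.

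In the other cases, truncate the algorithm so that it plays only action 0 after its $n$th risky pull. Take $n=T+1$ in case 2, and $n=\lceil400R/\epsilon\rceil$ in cases 3 and 4. The laws $P_i$ and $P_0$ now refer to the truncated algorithm. Let $G$ be the event that it makes $n$ risky pulls, and let $G_i=G\cup\{\text{action }i\text{ is pulled}\}$.

It suffices to find $i$ with $b_i=1$ and $P_i(G_i)\le1/4$. Indeed, the true run can be coupled with the run under $P_i$ until $G_i$ occurs. Outside $G_i$, it loses at least $\epsilon/2$ in every round with $s=1$. Its expected regret is therefore at least $\frac\epsilon2(T/2-T/4)$.

By Lemma C.1, $\mathrm{KL}(P_i\|P_0)\lesssim cp$ in cases 2 and 4, and $\mathrm{KL}(P_i\|P_0)\lesssim c$ in case 3. We have $\mathbb E_i(\log\lambda_i)_+\le\mathrm{KL}(P_i\|P_0)+1$. For small $c$ and large $T$, Markov's inequality therefore gives $P_i(\lambda_i>m^{1/4})\le0.01$. At most $T$ distinct actions are pulled, so
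$$
\frac1m\sum_iP_i(\text{action }i\text{ is pulled})\le0.01+\frac{m^{1/4}T}m\le0.02.
$$

We next show that $\frac1m\sum_{i:b_i=1}P_i(G)\le0.03$.

- In case 2, $G$ is empty.
- In case 3, each risky pull costs $\epsilon/2$ under $P_0$. Hence $P_0(G)\le2R/(\epsilon n)\le0.01$, and Pinsker's inequality gives the bound.
- In case 4, consider $i$ with $b_i=0$. Then $P_i$ is a mixture of actual environments satisfying $\|r_s-r_t\|_\infty\le2\epsilon\mu\le R/T$. Each risky pull costs at least $\epsilon/4$, so $P_i(G)\le0.01$. Integrating (12) over $G$ under $P_0$ gives
$$
\frac1m\sum_{i:b_i=1}P_i(G)\le0.01+0.01+\frac1m\sum_{i:b_i=0}P_i(G)\le0.03.
$$

At least $m/3$ labels equal one, so one of these indices has $P_i(G_i)\le0.15$. ∎

To prove the theorem, let $Y$ be one of the following quantities:
$$
\begin{array}{ll}
\min\{\sqrt{LT},V^{1/3}T^{2/3}\}&\text{(case 1)},\\
\sqrt{\Gamma pT}\quad\text{or}\quad\min\{(\Gamma^2pL)^{1/4}T^{1/2},(\Gamma^2pV)^{1/5}T^{3/5}\}&\text{(case 2)},\\
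\min\{(\Gamma^2LT^2/R)^{1/3},(\Gamma^2VT^3/R)^{1/4}\}&\text{(case 3)},\\
\min\{\sqrt\Gamma R,(\Gamma^2pLT^2/R)^{1/3},(\Gamma^2pVT^3/R)^{1/4}\}&\text{(case 4)}.
\end{array}
$$
We may assume $Y\ge1$, since smaller values are covered by the choice $Y=\sqrt{\Gamma pT}$.

Let $\epsilon$ be the largest power of two not exceeding $c'\min\{1,Y/T\}$, for a small universal $c'$. Since $B\ge\min\{L,V/(2\epsilon)\}$, the indicated case of Lemma C.2 applies. Hence $\mathrm{Reg}(L,V)\gtrsim\min\{T,Y\}$. Both $\gamma$ and $\kappa$ are polylogarithmic in $T$, so parts (a), (b) and (c) follow. ∎

### C.5 Proof of Corollary 3.4

Part 1 follows from Corollary 3.2 and Theorem 3.3(a).

For the lower bounds below, take $V=T/\Gamma$ and $L\le\Gamma^2p$. Then $V\ge L$, so the expressions in $L$ determine each minimum once it is capped at $T$.

For part 2, take $L=\lceil\Gamma^2p/a\rceil$, where $a$ is a large power of $\log T$. If $a\le\Gamma^2p$, the regret is $\widetilde\Omega(a^{-1/4}\Gamma\sqrt{pT})$, while $\mathsf{Track}=\widetilde O(a^{-1/2}\Gamma\sqrt{pT})$. This forces $W=\widetilde\Omega(\Gamma\sqrt{pT})$. If $a>\Gamma^2p$, then $\Gamma$ is polylogarithmic, and the lower bound $\sqrt{\Gamma pT}$ at $V=0$ suffices.

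For part 3, put $R=\max\{\mathrm{Reg}(1,0),R_{\min}\}$. Theorem 3.3(a) gives $R=\widetilde O(\mathrm{Reg}(1,0))$. Since $p$ is logarithmic, parts (a) and (b) give, at all budgets,
$$
\mathrm{Reg}(L,V)=\widetilde\Omega\big(\min\{T,R+\mathsf{Track}+\mathsf{Learn}(R)\}\big).
$$
Theorem 3.1 now proves the first assertion.

Finally, suppose an algorithm is within a factor $a$ of the minimax regret at all budgets. At $L=1$, this gives $R=\widetilde O(a\sqrt{\Gamma T})$. At $L=\Gamma^2$, it gives
$$
\min\{T,(\Gamma^4T^2/R)^{1/3}\}=\widetilde O(a\Gamma\sqrt T).
$$
Together with $T\ge\Gamma^4$, these imply $a=\widetilde\Omega(\Gamma^{1/8})$. Corollary 3.2 attains this ratio. ∎
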